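# A Short Proof of Sublevel Set Connectivity for Lipschitz Losses in One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Baturin's connectivity theorem for one-hidden-layer ReLU networks with a convex Lipschitz loss and an $\ell_1$-penalized output layer. The proof (i) removes the nonconvex part of the known construction, by showing that perturbing the hidden weights never improves the bound; (ii) reads the connecting path off a five-line table, with no stage that permutes neurons. One sampling estimate then replaces sphere covering and cluster merging in the proof that the energy gap vanishes. It gives a gap of $O(m^{-1/2})$ at width $m$, uniformly over all levels, where the earlier uniform rate in input dimension $n\ge2$ was $O(m^{-1/(n+1)})$.

**Keywords:** ReLU networks, loss landscape, sublevel set connectivity, energy gap, Maurey sampling

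## 1 Introduction

The loss of a neural network is nonconvex, but in wide networks the barriers between its valleys are low. Freeman and Bruna (2017) quantified this for one hidden ReLU layer and the quadratic loss. Baturin (2026a) stated the corresponding results for convex Lipschitz losses: a bound on the loss along a path between any two networks (his Theorem 2), and a power-law decay of the barrier with width (his Theorem 3). Baturin (2026b) gives a corrected and sharper treatment, which is the simplest complete proof we know of.

That proof estimates the loss along a segment on which both layers move, relocates neurons one at a time through a spare coordinate, and covers the sphere to find neurons that can be merged. All three steps can be avoided.

**Contributions.** We keep the theorem numbers of Baturin (2026a).

1. **Connectivity from convexity.** Theorem 2 follows from one inequality and four uses of an elementary lemma. A hidden neuron moves only while its output weight is zero, so nothing has to be estimated along the path.

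2. **Vanishing gap without covering.** Theorem 3 follows by sampling half of the neurons of each endpoint. The resulting exponent is $1/2$ in every dimension.

No external result is used. Two claims in Baturin (2026a) are false as printed: the value assigned to the constant $C$ inside the proof of Theorem 2, and the convergence to zero of the level $\epsilon$ itself, as opposed to the barrier above the endpoints. Neither is retained in Baturin (2026b). Section 5 gives a counterexample to both, and shows that our statements recover the printed ones under the additional premises on which those rest.

## 2 Preliminary

**Network model.** Let $\mathcal D$ be the unit sphere of $\mathbb R^n$ with $n\ge2$, or the closed unit ball with $n\ge1$. Both are compact and path connected. (For $n=1$ the sphere is disconnected, so paths must be allowed in the ball.) A network of width $m$ is a point $(W,\theta)\in\mathcal W_m=\mathcal D^m\times\mathbb R^m$, where $W$ has rows $w_1,\dots,w_m$. Its output is

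$$\Phi(X;W,\theta)=\sum_{i=1}^m\theta_i\,z(w_i),\qquad z(w)=\max\{0,w^\top X\}.$$

We assume that $\Sigma_X=\mathbb E[XX^\top]$ is finite and put $\sigma=\|\Sigma_X\|^{1/2}$. Since ReLU is 1-Lipschitz and vanishes at zero, for $w,w'\in\mathcal D$ we have

$$\mathbb E\,z(w)^2\le\sigma^2,\qquad \mathbb E\,|z(w)-z(w')|^2\le\sigma^2\|w-w'\|^2. \tag{1}$$

**Loss function and regularization.** Let $\mathcal L(y,\cdot)$ be convex and $L$-Lipschitz, let $\kappa>0$, and set

$$F(W,\theta)=\mathbb E\,\mathcal L\big(Y,\Phi(X;W,\theta)\big)+\kappa\|\theta\|_1 .$$

This function is convex in $\theta$, and it is continuous by (1). As in Baturin (2026b), we assume that $F_0=\mathbb E\,\mathcal L(Y,0)$ is finite and that the unpenalized risk is bounded below by a constant $R_*$. For a nonnegative loss take $R_*=0$. Without a lower bound, the minima in the theorem need not exist. Put

$$M=\frac{F_0-R_*}{\kappa},\qquad C=L\sigma M .$$

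These constants do not depend on the width, the level or the endpoints.

**Loss sublevel sets.** We write $\Omega(\lambda)=\{(W,\theta)\in\mathcal W_m:F(W,\theta)\le\lambda\}$.

**Robust compressibility.** Let $d$ be the angle on the sphere, or the Euclidean distance on the ball. In either case $\|w-w'\|\le d(w,w')$. For $W\in\mathcal D^m$, $0\le k\le m$ and $\alpha\ge0$, define

$$\delta_W(k,\alpha)=\min\Big\{F(\widetilde W,\beta):(\widetilde W,\beta)\in\mathcal W_m,\ \|\beta\|_0\le k,\ \max_i d(\tilde w_i,w_i)\le\alpha\Big\},$$

where $\|\beta\|_0$ counts nonzero entries. (Baturin (2026a) displays this definition with the squared loss, but uses it with $\mathcal L$.) Let $e(l)=\min_{\mathcal W_l}F$, with $e(0)=F_0$.

These minima exist because the constraints are closed and the inequality $\kappa\|\theta\|_1\le F-R_*$ makes the sublevel sets compact. Since $\beta=0$ is always feasible, every minimizer has $F\le F_0$, and hence

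$$\|\beta\|_1\le M. \tag{2}$$

## 3 Lipschitz Convex Loss: Connectivity Through Shared Neurons

Fix a level $\Lambda$. Call a list of rows, possibly empty, *sufficient* if some choice of output weights on these rows alone gives $F\le\Lambda$. The order of the rows is irrelevant.

**Lemma 1 (Shared neurons)** *Let $(W,\theta),(W',\theta')\in\Omega(\Lambda)$. Suppose that $W$ and $W'$ agree on a set of positions whose rows are sufficient. Then the two points are joined by a path in $\Omega(\Lambda)$.*

**Proof** Choose $\beta$ supported on these positions with $F(W,\beta)\le\Lambda$, and follow

$$(W,\theta)\to(W,\beta)\to(W',\beta)\to(W',\theta').$$

On the middle leg, move the rows in the other positions within $\mathcal D$. Their output weights are zero, so $F$ is constant. The outer legs are straight segments with endpoints in $\Omega(\Lambda)$, and they stay there by convexity in the output weights. ■

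**Theorem 2 (Connectivity)** *Any two points $(W^A,\theta^A),(W^B,\theta^B)\in\Omega(\lambda)$ are joined by a continuous path in $\mathcal W_m$ along which $F\le\max(\lambda,\epsilon)$, where*

$$\epsilon=\inf_{0\le l\le m,\ \alpha\ge0}\Big(\max\big\{e(l),\ \delta_{W^A}(m,0),\ \delta_{W^A}(m-l,\alpha),\ \delta_{W^B}(m-l,\alpha),\ \delta_{W^B}(m,0)\big\}+C\alpha\Big).$$

**Proof**

**Step 1: The infimum is attained at $\alpha=0$.** Let $(\widetilde W,\beta)$ attain $\delta_W(k,\alpha)$, and put the same weights $\beta$ on the unperturbed rows. By (1) and (2),

$$\delta_W(k,0)\le F(W,\beta)\le F(\widetilde W,\beta)+L\sigma\alpha\|\beta\|_1\le\delta_W(k,\alpha)+C\alpha. \tag{3}$$

So $\alpha=0$ is optimal for each of the finitely many values of $l$. Fix an optimal $l$ and let $\Lambda=\max(\lambda,\epsilon)$. Then $e(l)$, $\delta_{W^A}(m-l,0)$ and $\delta_{W^B}(m-l,0)$ are all at most $\Lambda$.

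**Step 2: The path.** By Step 1, there are

- a sufficient list $U$ of $l$ rows;
- a set $I$ of $l$ positions such that the rows of $W^A$ outside $I$ are sufficient;
- a set $J$ of $l$ positions such that the rows of $W^B$ outside $J$ are sufficient.

Split $U$ into a block $U_1$ of $|I\cap J|$ rows and a block $U_2$ of $|I\setminus J|=|J\setminus I|$ rows. Consider the following five first layers. The top and bottom lines define the blocks $A_j$ and $B_j$, and blocks may be empty.

| Layer | $I\cap J$ | $I\setminus J$ | $J\setminus I$ | Other positions | Sufficient rows shared with the line above |
|---|---|---|---|---|---|
| $W^A$ | $A_1$ | $A_2$ | $A_3$ | $A_4$ | |
| $V^1$ | $U_1$ | $U_2$ | $A_3$ | $A_4$ | $W^A$ outside $I$ |
| $V^2$ | $U_1$ | $U_2$ | $U_2$ | $A_4$ | $U$, in positions $I$ |
| $V^3$ | $U_1$ | $B_2$ | $U_2$ | $B_4$ | $U$, in positions $J$ |
| $W^B$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $W^B$ outside $J$ |

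Each $V^j$ contains $U$, so it can be given output weights that place it in $\Omega(\Lambda)$. Give $W^A$ and $W^B$ the weights $\theta^A$ and $\theta^B$. Lemma 1 joins each line to the next within $\Omega(\Lambda)$. ■

## 4 Asymptotic Smoothing with Width

For the endpoints of Theorem 2, put

$$\lambda_0=\max\{\delta_{W^A}(m,0),\ \delta_{W^B}(m,0)\}\le\lambda .$$

This is the larger of their losses after the output layers are refitted. The *energy gap* is the amount by which a connecting path must rise above $\lambda$.

**Theorem 3 (Decay of the energy gap)** *For every $m\ge2$,*

$$\lambda_0\le\epsilon\le\lambda_0+\frac{C}{\sqrt{\lfloor m/2\rfloor}} .$$

*Hence, at every level $\lambda$, any two points of $\Omega(\lambda)$ are joined within $\Omega\big(\lambda+C\sqrt{3/m}\big)$. The energy gap is therefore $O(m^{-\zeta})$ with $\zeta=1/2$, uniformly over levels and endpoints.*

**Proof** The lower bound is immediate from the definition of $\epsilon$. For the upper bound, we use Maurey's sampling argument to show that

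$$\delta_W(k,0)\le\delta_W(m,0)+C/\sqrt k\qquad(1\le k\le m). \tag{4}$$

Let $\theta$ attain $\delta_W(m,0)$ and put $a=\|\theta\|_1\le M$. If $a=0$, then (4) is clear. Otherwise draw $k$ indices, independently of each other and of the data, choosing $i$ with probability $|\theta_i|/a$. Starting from $\beta=0$, add $(a/k)\operatorname{sign}(\theta_i)$ to $\beta_i$ each time $i$ is drawn. Then $\|\beta\|_0\le k$ and $\|\beta\|_1=a$.

Given $X$, the output $\Phi(X;W,\beta)$ is an average of $k$ independent copies of $a\operatorname{sign}(\theta_i)z(w_i)$, whose mean is $\Phi(X;W,\theta)$. Bound the variance by the second moment and average over $X$. By (1),

$$\mathbb E_\beta\mathbb E_X\big|\Phi(X;W,\beta)-\Phi(X;W,\theta)\big|^2\le a^2\sigma^2/k. \tag{5}$$

The penalty is unchanged, so the Lipschitz property and Cauchy–Schwarz give $\mathbb E_\beta F(W,\beta)\le F(W,\theta)+L\sigma a/\sqrt k$. Some outcome $\beta$ satisfies this bound, which proves (4).

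Now take $\alpha=0$ and $l=\lfloor m/2\rfloor\ge m/3$. Since $m-l\ge l$ and $e(l)\le\delta_{W^A}(l,0)$, inequality (4) bounds every term in the definition of $\epsilon$ by $\lambda_0+C/\sqrt l$. Theorem 2 supplies the path. ■

In particular, every network can be joined to a global minimizer with a loss increase of at most $C\sqrt{3/m}$.

**Remark 4 (Fixed levels)** Instead of sampling, set to zero the $l$ entries of $\theta$ that are smallest in absolute value. Their absolute values sum to at most $Ml/m$, so by (1) the loss rises by at most $Cl/m$. Thus

$$\epsilon\le\max\{e(l),\ \lambda_0+Cl/m\}.$$

At a fixed level $\lambda>\inf_l e(l)$, we may fix $l$ with $e(l)\le\lambda$, and the gap is then $O(1/m)$.

## 5 An Example

This section explains the two corrections mentioned in the introduction. The proofs above do not depend on it.

**Setup.** Let $u,v$ be the standard basis of $\mathbb R^2$ and let $s>0$. Let $(X,Y)$ be uniform on the three pairs $(u,2s)$, $(v,-s)$, $(-v,-s)$. Take $\mathcal L(y,\hat y)=|y-\hat y|$ and $\kappa=1/6$. Then $L=1$ and $\sigma^2=2/3$ for all $s$, while $M=8s$.

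**The constant.** The proof in Baturin (2026a) takes $C=L^2\sigma/\kappa$, relying on the claim that optimal output weights have $\ell_1$ norm at most $L/\kappa$. We show that no constant $C'$ depending only on $L,\sigma,\kappa$ can serve in Theorem 2.

Let $m=2$. The networks $-s\,z(v)-s\,z(-v)$ and $2s\,z(u)+0\cdot z(u)$ both have $F=s$. Choosing $l=1$ and $\alpha=\pi$, the theorem with constant $C'$ would join them with $F\le s+\pi C'$.

On any path between them, $\max(\theta_1,\theta_2)$ vanishes somewhere. There the network is $-a\,z(w)$ with $a\ge0$. Its error is at least $2s$ at $u$, exactly $s$ at one of $\pm v$, and at least $(s-a)_+$ at the other. Hence

$$F\ge s+\tfrac13(s-a)_++\tfrac16a\ge\tfrac76s,$$

and so $C'\ge s/(6\pi)$. A valid constant must grow at least linearly in $s$, and ours is $8\sigma s$. Our proofs use $M$ only through (2), so whenever the claimed bound $L/\kappa$ does hold, they give the constant $L^2\sigma/\kappa$ exactly.

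**The level and the gap.** The data point $(u,2s)$ alone shows that, at every width,

$$F\ge\tfrac13(2s-\|\theta\|_1)_++\tfrac16\|\theta\|_1\ge s/3 .$$

So neither $e(l)$ nor $\epsilon$ tends to zero. In general, the two-sided bound in Theorem 3 shows that for $0<\zeta\le1/2$, the level $\epsilon$ itself is $O(m^{-\zeta})$ if and only if $\lambda_0$ is.

## 6 Related Work

The form of the bound in Theorem 2, and the idea of routing the path through an optimal narrow network, are due to Freeman and Bruna (2017). The two moves in Lemma 1 appear in their proof. Kuditipudi et al. (2019) isolate these moves and apply them to blocks of neurons to connect dropout-stable networks. Nguyen et al. (2021) allow the remaining neurons to be refitted after dropout. Both papers reduce connectivity to the removal of half of the neurons, and both align the survivors in a separate permutation stage by passing weight between duplicates. Our layer $V^2$ uses duplicates too. The simplification is to place the two copies of $U$ so that they agree on $I\cap J$, which leaves nothing to permute.

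The sampling argument is Maurey's (Pisier, 1981), and Barron (1993) used it for neural network approximation. Barriers that decay with width were derived from dropout by Kuditipudi et al. (2019) for noise-stable networks, and by Shevchenko and Mondelli (2020) for networks trained by stochastic gradient descent.

The closest work is Baturin (2026b). It obtains norm control as in (2) and uses Maurey sampling, but only to bound $e(l)$. It compresses the endpoints geometrically. The two proofs compare as follows, with rates stated for $n\ge2$.

| Task | Baturin (2026b) | This paper |
|---|---|---|
| Perturbed rows | Estimate along a nonconvex segment | Eliminated by (3) |
| Joining the two sides | Repeated swaps, with a separate case $l=m$ | One table |
| Freeing neurons | Normalization, covering, pigeonhole, merging | Inequality (4) |
| Bounding $e(l)$ | A separate sampling lemma | Inequality (4) again |
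| Choosing $l$ | Balancing two rates | $l=\lfloor m/2\rfloor$ |
| Uniform gap | $O(m^{-1/(n+1)})$ | $O(m^{-1/2})$ |
| Gap at a fixed level | $O(m^{-1/(n-1)})$ | $O(m^{-1})$ |

## 7 Discussion and Limitations

The proofs cover vector logits, and so multiclass cross-entropy. For $\theta_i\in\mathbb R^K$ and a loss that is Lipschitz in the Euclidean norm, read $|\theta_i|$ as $\|\theta_i\|_1$ and $\operatorname{sign}(\theta_i)$ as $\theta_i/\|\theta_i\|_1$, and let $\|\cdot\|_0$ count active neurons. The constants are unchanged because $\|\theta_i\|_2\le\|\theta_i\|_1$.

The method also applies to the quadratic loss when $\mathbb EY^2<\infty$. Lemma 1 and the table use only convexity. The sampled output is unbiased, so the expected increase in loss equals the left side of (5). The energy gap is then at most $\sigma^2M^2/\lfloor m/2\rfloor$.

We do not claim that the exponent $1/2$ is optimal. As in the earlier work, the connectivity is asymptotic: at a given finite width, a sublevel set may still be disconnected. The results concern the existence of paths and say nothing about the trajectories of training algorithms.

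## 8 Conclusion

Two networks in a sublevel set are connected within it whenever they share a sufficient set of neurons, and four applications of this fact prove the connectivity theorem. Under an $\ell_1$ penalty, half of the neurons of any network are sufficient once the level is raised by $O(m^{-1/2})$. The energy gap therefore vanishes at least at that rate.
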